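# Failure of Super Efficiency on a Prescribed Set of Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract:** For a compact convex subset $K$ of Hilbert space, let $E(K)$ be the set of $r\in[1,\infty)$ for which some continuous affine image of $K$ in $l_r$ has no super efficient point with respect to the non-negative orthant. We prove that the sets $E(K)$ are exactly the analytic subsets of $(1,\infty)$. We also determine when existence for one closed normal cone implies existence, on the same compact convex sets, for the positive cone of an unconditional basis.

**Key words:** Super efficiency, convex vector optimization, existence, bounded base, analytic set

Borwein and Zhuang proved that super efficient points exist in every non-empty bounded closed subset of a Banach space whose ordering cone has a closed bounded base [B-Z 2]. In Example 4 of [B-Z 1] they showed that a compact ellipsoid in $l_2$ can have none. This rules out one cone for all feasible sets at once. It leaves open what can replace the bounded base when the feasible set is fixed and only the objective varies.

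One might expect the answer to depend on how close the cone comes to having a bounded base. Existence for $l_3$-valued objectives would then imply existence for $l_2$-valued ones. We show that there is no such implication. For continuous affine objectives on a metrizable compact convex set, the exponents $r$ at which existence fails can form any analytic subset of $(1,\infty)$, and no other set (Theorem 9). Thus existence can fail for $r=2$ alone, for every $r>1$ except $2$, or precisely for irrational $r$. The same construction shows that existence passes from a closed normal cone $S\ne\{0\}$ to the positive cone $S_0$ of an unconditional basis exactly when the finite dimensional coordinate faces of $S_0$ embed uniformly in $S$ (Theorem 10). Objectives are required to be continuous on the feasible set. They need not extend to bounded operators on the surrounding Hilbert space.

The closest earlier result is the example of Borwein and Zhuang, whose argument does not distinguish between exponents $r>1$. Optimality conditions for super efficiency without a bounded base are studied in [Z-Y-T 1] and [B-M 1]. The role of the base in related density and existence theorems is examined in [D-DB-M 1] and [G-M 1]. The use of Baire's theorem with a countable set of supporting points is familiar from the theory of polyhedral spaces [Fonf 1]. Theorem 9 has an analogue in the description of the sets of $p$ for which $l_p$ embeds in a separable Banach space [Godefroy 1], which we do not use.

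We begin with the facts that will be needed. Throughout, $Y$ is a real Banach space, and an *ordering cone* is a closed convex cone $S\neq\{0\}$ which is normal. That is, there is $\kappa$ such that $\|s\|\le\kappa\|s'\|$ whenever $0\le_S s\le_S s'$. For $A\subset Y$, $A^+$ denotes the set of functionals that are non-negative on $A$. By Krein's theorem, normality gives $Y^*=S^+-S^+$ [Jameson 1].

**Definition 1** ([B-Z 2]): A point $x$ of $C\subset Y$ is *super efficient*, written $x\in SE(C,S)$, if $\operatorname{cl}[\operatorname{cone}(C-x)]\cap(B-S)$ is bounded, where $B$ is the closed unit ball.

Two reformulations are recorded in [B-Z 1]. In a normed lattice, $x\in SE(C,S)$ if and only if, for some $M$,
$$\|(c-x)^-\|\le M\|(c-x)^+\|\quad\text{for all } c\in C. \tag{1}$$
For convex $C$, $x\in SE(C,S)$ if and only if $Y^*=(C-x)^+-S^+$.

Call a convex cone $N\subset S^+$ *cofinal* if $N-S^+=Y^*$. Since $S^+$ itself is cofinal, the second reformulation becomes
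$$x\in SE(C,S)\iff N(x):=S^+\cap(C-x)^+\text{ is cofinal}. \tag{2}$$
The uniform boundedness principle gives the following.
$$\text{If $N$ is cofinal and every $\chi\in N$ is bounded on $A\subset S$, then $A$ is bounded.} \tag{3}$$

The cone $S$ has a bounded base if and only if some $\phi\in Y^*$ satisfies $\phi(s)\ge\|s\|$ on $S$. The ray through $\phi$ is then cofinal, so every minimizer of $\phi$ on a convex set is super efficient. If $S$ has no bounded base, the separation theorem yields unit vectors $s_n\in S$ with
$$0\in\operatorname{cl}\operatorname{conv}\{s_1,s_2,\dots\}. \tag{4}$$

**Definition 2:** A non-empty compact convex set $K$ is *$S$-solvable* if $SE(T(K),S)\ne\emptyset$ for every continuous affine map $T:K\to Y$. We put
$$E(K):=\{r\in[1,\infty)\mid K\text{ is not }l_r^+\text{-solvable}\}.$$

Since $l_1^+$ has a bounded base, $1\notin E(K)$. The ellipsoid $\{x\mid\sum n^2x_n^2\le1\}$ of [B-Z 1] has $E(K)=(1,\infty)$. Indeed, it is compact in every $l_r$, each $N(x)$ is at most a ray, and by (3) a cofinal ray gives a bounded base.

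All our existence assertions without a bounded base come from the next lemma.

**Lemma 3:** Let $C\subset Y$ be non-empty, compact and convex. Let $N\subset S^+$ be a norm-closed cofinal convex cone, and let $U$ be a non-empty relatively norm-open subset of $N$. Suppose there is a countable set $Z\subset Y$ such that, for each $\chi\in U$,
$$\min_C\chi=\chi(z)\quad\text{for some }z\in Z.$$
Then $SE(C,S)\ne\emptyset$.

*Proof:* The function $\chi\mapsto\min_C\chi$ is norm-continuous. By Baire's theorem, a single $z$ serves for all $\chi$ in a non-empty relatively open convex set $U'\subset U$. If $\chi_1,\dots,\chi_n\in U'$ and $x$ minimizes their average on $C$, then
$$\sum\chi_j(x)=\sum\chi_j(z)=\sum\min_C\chi_j,$$
so $x$ minimizes each $\chi_j$. By compactness there is $x\in C$ with $U'\subset N(x)$.

Fix $\chi_0\in U'$. For $\chi\in N$ and small $t>0$, we have $\chi_0+t\chi\in U'$. Hence $t^{-1}\chi_0+\chi$ lies in $N(x)$ and dominates $\chi$. So $N(x)$ is cofinal, and (2) applies. ■

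Our examples will detect the following finite dimensional quantity.

**Definition 4:** A *configuration* is a finite set $V\subset\mathbb R^n_+\setminus\{0\}$ containing the coordinate unit vectors. Its *distortion* in $S$ is
$$\rho(V,S):=\inf\left\{\frac{\max_{v\in V}\|Jv\|}{\min_{v\in V}\|Jv\|}\ \middle|\ J:\mathbb R^n\to Y\text{ linear},\ J(V)\subset S\setminus\{0\}\right\}.$$
Clearly $1\le\rho(V,S)<\infty$.

Let $\Delta\subset[0,1]$ be the Cantor set. Fix any sequence of triples $(V_i,c_i,I_i)$, $i\ge1$, where $V_i\subset\mathbb R^{n_i}$ is a configuration, $c_i>0$, and $I_i$ is a relatively open and closed subset of $\Delta$. We shall build a set whose solvability is decided by the ratios $\rho(V_i,S)/c_i$. We first build the relevant part of its support function.

Let $\Omega$ be the space of all real sequences $x=(x_0,x_1,\dots)$ with the product topology and unit vectors $e_j$. Divide the positive even integers into consecutive blocks $G_i$ of size $n_i$. Identify the unit vectors of $\mathbb R^{n_i}$ with the vectors $2^je_j$, $j\in G_i$. The $V_i$ thus become disjoint subsets of $\Omega$.

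Let $\Lambda$ be the cube of sequences $\lambda=(\lambda_1,\lambda_2,\dots)$ in $[0,1]$, with the metric $\sum2^{-j}|\lambda_j-\lambda_j'|$. For summable $x\in\Omega$ and $1\le k\le\infty$, write
$$\langle\lambda,x\rangle:=x_0+\sum_{j\ge1}\lambda_jx_j,\qquad |x|:=\sum_{j\ge0}|x_j|,\qquad q_k(\lambda):=\sum_{j=1}^k2^{-j}\lambda_j^2 .$$

We need two families of smooth functions from $[0,1]$ to $[0,1]$. Let $g_i$ equal $1$ on $I_i$, and vanish on $\Delta\setminus I_i$ and at all points at distance at least $1/i$ from $\Delta$.

Next put $\delta_1:=1$ and $\delta_{i+1}:=\delta_i/(3(\#V_i+1))$. Divide $[0,1]$ into closed intervals of length $3\delta_{i+1}$, and label them cyclically by the members of $V_i$. For $v\in V_i$, let $h_v$ equal $1$ on the intervals labelled $v$ and vanish on the closed middle thirds of the others. Then:

(H1) For each $t\in[0,1]$ and each $i$, there is $v\in V_i$ with $h_v(t)=1$.

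(H2) Let $v_i\in V_i$ be given for all $i\ge k$. Every closed subinterval of $[0,1]$ of length $\delta_k$ contains a point $t$ with $h_v(t)=0$ for all $v\in V_i\setminus\{v_i\}$ and all $i\ge k$.

To see (H2), note that a closed interval of length $\delta_i$ contains an interval labelled $v_i$, whose middle third has length $\delta_{i+1}$. Repeat this and intersect the nested intervals.

For $v\in V_i$ and $1\le k\le i$, define
$$b_{k,v}(\lambda):=c_i\langle\lambda,v\rangle-c_i|v|\,\bigl[1-g_i(\lambda_1)h_v(q_k(\lambda))\bigr]-3 .$$
This is a linear function of finitely many coordinates plus a smooth function of $\lambda_1,\dots,\lambda_k$. Since $\langle\lambda,v\rangle\le|v|$,
$$b_{k,v}(\lambda)\le-2\quad\text{if }\ g_i(\lambda_1)h_v(q_k(\lambda))=0\ \text{ or }\ c_i\langle\lambda,v\rangle\le1. \tag{5}$$

The Hessian of $q_k$ in $\lambda_1,\dots,\lambda_k$ is constant and positive definite. We can therefore choose $w_v>0$ so small that, on $\Lambda$ and for all $k\le i$,
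$$\tfrac12q_k+w_vb_{k,v}\text{ is convex},\qquad w_vb_{k,v}\text{ is 1-Lipschitz},\qquad w_v(|b_{k,v}|+2)\le2^{-i}.$$
In particular $w_v\le1/4$. Consider the equations
$$f_k=q_k+\max\Bigl(\{0\}\cup\{w_v(b_{k,v}+f_{k+1})\mid v\in V_i,\ i\ge k\}\Bigr),\qquad k\ge1. \tag{6}$$
If $0\le f_{k+1}\le2$, the maximum is attained at each point, because the terms tend uniformly to $0$ as $i\to\infty$.

The sequences of convex 4-Lipschitz functions $f_k:\Lambda\to[0,2]$ form a complete metric space under $\sup_k\|f_k-f_k'\|_\infty$. As $q_k$ is 2-Lipschitz and $0\le q_k\le1$, the right side of (6) maps this space into itself. It is a contraction with constant $1/4$. Let $(f_k)$ be its fixed point and put $f:=f_1$. By (6), each $f_k-\frac12q_k$ is convex.

**Lemma 5:** Let $D$ be a non-empty subset of $\Lambda$.

(a) Suppose that $D$ is convex, $f$ is affine on $D$, and $\lambda_1$ has the constant value $\beta\in\Delta$ on $D$. Then either $D$ is a singleton, or for all sufficiently large $i$ with $\beta\in I_i$ there is $v_i\in V_i$ such that $c_i\langle\lambda,v_i\rangle\le3$ for all $\lambda\in D$.

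(b) Suppose that $\lambda_1,\dots,\lambda_k$ are constant on $D$, and $b_{k,v}\le-2$ on $D$ for all $v\in V_i$, $i\ge k$. Then there is a countable set $Z$ of finitely supported vectors such that, for each $\lambda\in D$, $f(\lambda)=\langle\lambda,z\rangle$ for some $z\in Z$.

*Proof:* (a) We may assume that $D$ is closed, hence compact. Suppose that $f_k$ is affine on $D$. Since $f_k-\frac12q_k$ is convex, $q_k$ is concave on $D$. Hence $\lambda_1,\dots,\lambda_k$ are constant on $D$, and every $b_{k,v}$ is affine there.

By (6), the affine function $a:=f_k-q_k$ is the pointwise maximum on $D$ of countably many convex functions $u_1,u_2,\dots$. One of them equals $a$ throughout $D$. Otherwise, choose $d_n\in D$ with $u_n(d_n)<a(d_n)$. Each $a-u_n$ is concave and non-negative, so each is positive at $\sum2^{-n}d_n\in D$. This contradicts the attainment of the maximum at that point.

If $a=0$ on $D$, then $b_{k,v}\le0$ on $D$ for all $v\in V_i$, $i\ge k$. When $\beta\in I_i$, use (H1) to choose $v_i\in V_i$ with $h_{v_i}(q_k)=1$ on $D$. This gives $c_i\langle\lambda,v_i\rangle\le3$.

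If instead $a=w_v(b_{k,v}+f_{k+1})$ on $D$, then $f_{k+1}$ is affine on $D$ and we repeat the argument. If the process, started at $k=1$, never stops, all coordinates are constant on $D$.

(b) As $f_{k+1}\le2$, equation (6) shows that $f_k=q_k$ is constant on $D$. For $l<k$, the function $q_l$ is constant on $D$, and each $b_{l,v}$ has the form $\langle\cdot,z\rangle$ on $D$ with $z$ finitely supported. The assertion follows for $f_{k-1},\dots,f_1$ in turn from (6). ■

We now pass from $f$ to a feasible set. Countably many extra points will take care of the affine functions that do not correspond to members of $\Lambda$. They are chosen by a variant of Grothendieck's device of enclosing a compact set in the closed convex hull of a null sequence.

**Example 6:** A compact convex set associated with the triples $(V_i,c_i,I_i)$.

Let
$$K_0:=\{x\in\Omega\mid |x_0|\le6,\ \ |x_j|\le4\cdot2^{-j}\ (j\ge1),\ \ \langle\lambda,x\rangle\le f(\lambda)\text{ for all }\lambda\in\Lambda\}.$$
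Then $0\in K_0$, and $f(\lambda)=\max_{K_0}\langle\lambda,\cdot\rangle$. Indeed, $f$ extends by infimal convolution to a convex 4-Lipschitz function on the Banach space normed by $\sum2^{-j}|\lambda_j|$. A subgradient $(x_j)_{j\ge1}$ at $\lambda$ satisfies $|x_j|\le4\cdot2^{-j}$, and $x_0:=f(\lambda)-\sum\lambda_jx_j$ satisfies $|x_0|\le6$.

Let $W\subset\Omega$ be the Banach space normed by $\sum_{j\ge0}(j+1)|x_j|$. The set $K_0$ is norm-compact in $W$. The unit ball $B_W$ is the closed convex hull in $\Omega$ of the countable compact set
$$\Gamma:=\{0\}\cup\{\pm e_j/(j+1)\mid j\ge0\}.$$
Choose finite sets $F_n\subset K_0$ with $K_0\subset F_n+n^{-2}B_W$. Let $(z_n)$ run through the vectors $-e_j$ and $e_j-e_0$, $j\ge1$, taking each value infinitely often. Define
$$L_n:=F_n+n^{-2}(\Gamma-e_0)+n^{-1}z_n,$$
$$L:=K_0\cup\bigcup_nL_n\cup\bigcup_i(-V_i),\qquad K:=\operatorname{cl}\operatorname{conv}L\subset\Omega .$$
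Each $L_n$ is compact and lies within $|\cdot|$-distance $4/n$ of $K_0$. The sets $-V_i$ tend to $0$ in $\Omega$. Hence $L$ and $K$ are compact. Moreover $L\subset W$, and $L\setminus K_0$ is countable. Rescaling the coordinates gives an affinely homeomorphic copy of $K$ inside a norm-compact order interval of $l_2$.

Let $a:K\to\mathbb R$ be continuous and affine with $a(0)=0$, and extend it linearly to the span of $K$. Since $K$ contains a translate of $B_W$, the extension is defined and bounded on $W$. Thus $a(x)=\sum x_ja(e_j)$ on $L$. Also $\max_Ka=\max_La$. We record two consequences.

(K1) If $0\le a(e_j)\le a(e_0)$ fails for some $j\ge1$, then $a$ attains its maximum over $K$ on $L\setminus K_0$.

In fact, $a(z_n)$ then takes one positive value for infinitely many $n$. Since $K\supset K_0+n^{-1}z_n-n^{-2}e_0$, a large such $n$ gives $\max_Ka>\max_{K_0}a$.

(K2) If $a(e_0)>0$ and $\lambda:=(a(e_j)/a(e_0))_{j\ge1}\in\Lambda$, then $\max_Ka=a(e_0)f(\lambda)$.

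This holds because $\langle\lambda,\cdot\rangle$ is non-positive on $\Gamma-e_0$, at every $z_n$, and on every $-V_i$. ■

The next theorem decides the solvability of this set for every ordering cone.

**Theorem 7:** Let $K$ be the set of Example 6, and let $S\ne\{0\}$ be a closed normal convex cone in a Banach space $Y$. Then $K$ fails to be $S$-solvable if and only if $S$ has no bounded base and there is $\beta\in\Delta$ with
$$\inf\{\rho(V_i,S)/c_i\mid \beta\in I_i\}=0. \tag{7}$$
(The infimum of the empty set is $+\infty$.)

*Proof:* Write $\rho_i:=\rho(V_i,S)$. We may translate any continuous affine $T:K\to Y$ so that $T0=0$, and then extend it linearly. Put $y_j:=-Te_j$. Whenever
$$0\le_Sy_j\le_Sy_0\quad\text{for all }j\ge1, \tag{8}$$
each $\chi\in S^+$ with $\chi(y_0)>0$ determines a point $\lambda(\chi):=(\chi(y_j)/\chi(y_0))_{j\ge1}$ of $\Lambda$. By (K2),
$$\min_{T(K)}\chi=-\chi(y_0)f(\lambda(\chi)). \tag{9}$$

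Suppose that $S$ has no bounded base and that (7) holds. There is an infinite set $H$ of indices with $\beta\in I_i$ along which $\rho_i/c_i\to0$. For $i\in H$ choose a linear map $J_i$ with $J_i(V_i)\subset S$ and
$$(\rho_ic_i)^{-1/2}\le\|J_iv\|\le2(\rho_i/c_i)^{1/2}\quad\text{for all }v\in V_i. \tag{10}$$
For $i\notin H$ let $J_i:=0$. With $s_n$ as in (4), define
$$y_j:=J_ie_j\quad(j\in G_i),\qquad y_{2n+1}:=2^{-2n-1}s_n\quad(n\ge1),$$
$$y_0:=\sum_{j\ge2}y_j,\qquad y_1:=\beta y_0 .$$
As $2^je_j\in V_i$ for $j\in G_i$, we have $\|y_j\|=O(2^{-j})$. So $y_0$ is well defined and non-zero, and (8) holds.

The continuous linear maps $x\mapsto-\sum_{j\le\max G_i}x_jy_j$ form a uniformly Cauchy sequence on $L$. On $K_0\cup\bigcup L_n$ this is because $|x|$ is bounded there. On $\bigcup(-V_i)$ it is because $\max_{V_i}\|J_iv\|\to0$. They therefore converge uniformly on $K$ to a continuous affine map $T$, whose linear extension has $Te_j=-y_j$.

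Assume that $T(K)$ has a super efficient point $y$, and let $N:=N(y)$. This cone is cofinal, so
$$D:=\{\lambda(\chi)\mid\chi\in N,\ \chi(y_0)=1\}$$
is non-empty. It is convex, $\lambda_1=\beta$ on $D$, and $f$ is affine on $D$ by (9). Note also that if $\chi\in N$ and $\chi(y_0)=0$, then $\chi$ vanishes at every $y_j$. Lemma 5(a) leaves two cases.

(i) $D$ is a singleton. Fix $\chi_0\in N$ with $\chi_0(y_0)=1$. Then $\chi(s_n)=\chi(y_0)\chi_0(s_n)$ for all $\chi\in N$ and all $n$. By (4), $\inf_n\chi_0(s_n)=0$. Hence
$$\{ts_n\mid n\ge1,\ t\ge0,\ t\chi_0(s_n)\le1\}$$
is an unbounded subset of $S$ on which every $\chi\in N$ is bounded. This contradicts (3).

(ii) For all large $i\in H$ there is $v_i\in V_i$ with $\chi(c_iJ_iv_i)\le3\chi(y_0)$ for all $\chi\in N$. By (10), $\|c_iJ_iv_i\|\ge(c_i/\rho_i)^{1/2}\to\infty$. This again contradicts (3).

Thus $SE(T(K),S)=\emptyset$.

For the converse, we have already seen that a bounded base makes $K$ solvable. Suppose then that (7) fails for every $\beta\in\Delta$. Let $T:K\to Y$ be continuous and affine with $T0=0$. We apply Lemma 3 to $C:=T(K)$.

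If (8) fails, then, since $S$ is closed, one of the inequalities $0\le\chi(y_j)\le\chi(y_0)$ fails on a non-empty relatively open subset of $S^+$. By (K1), Lemma 3 applies with $N=S^+$ and $Z=T(L\setminus K_0)$.

So assume (8). If $y_0=0$, then $T=0$ and there is nothing to prove. Otherwise $\{\chi\in S^+\mid\chi(y_0)>0\}$ is non-empty and relatively open in $S^+$. If $\lambda(\chi)$ is constant on this set, (9) shows that Lemma 3 applies with $Z$ a singleton. We may therefore assume that $\lambda(\chi)$ is not constant.

Let $A_k\chi:=(\chi(y_0),\dots,\chi(y_k))$. Call $\chi\in S^+$ *regular* if $A_k\chi$ is in the relative interior of $A_k(S^+)$ for every $k\ge0$. The relative interior of a convex cone is stable under adding members of the cone. So a regular functional exists: choose one functional for each $k$, and sum them with sufficiently small positive coefficients. Positive multiples of a regular functional are regular, as are its sums with members of $S^+$. Regular functionals are positive at $y_0$.

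Hence there is a compact segment $\Sigma$ of regular functionals on which $\chi(y_0)=1$ and the affine map $\lambda(\chi)$ is not constant. Fix $R>\max_\Sigma\|\chi\|$. We claim that there are $k\ge1$ and $\chi_0\in\Sigma$ such that, with $\lambda^0:=\lambda(\chi_0)$, every $v\in V_i$ with $i\ge k$ satisfies
$$g_i(\lambda_1^0)\,h_v(q_k(\lambda^0))=0\qquad\text{or}\qquad c_iR\|Tv\|\le1. \tag{11}$$

If $\lambda_1(\chi_0)\notin\Delta$ for some $\chi_0\in\Sigma$, then $g_i(\lambda_1^0)=0$ for all large $i$, which proves the claim. Otherwise $\lambda_1$ has a constant value $\beta\in\Delta$ on $\Sigma$, because $\Delta$ contains no interval.

The continuity of $T$ at $0$ gives $\varepsilon_i:=\max_{V_i}\|Tv\|\to0$. By (8), $-T(V_i)\subset S$. The definition of distortion therefore gives $v_i\in V_i$ with $\|Tv_i\|\le\varepsilon_i/\rho_i$. As (7) fails, $c_iR\|Tv_i\|\le1$ for all large $i$ with $\beta\in I_i$. When $\beta\notin I_i$, we have $g_i(\beta)=0$.

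The function $q_\infty$ is strictly convex, hence non-constant, on the segment $\lambda(\Sigma)$. Also $q_k\to q_\infty$ uniformly and $\delta_k\to0$. So for all large $k$, the set $q_k(\lambda(\Sigma))$ contains a closed interval of length $\delta_k$. By (H2) there is $\chi_0\in\Sigma$ with $h_v(q_k(\lambda^0))=0$ for all $v\in V_i\setminus\{v_i\}$, $i\ge k$. Taking $k$ large enough proves (11).

Now put
$$N:=\{\chi\in S^+\mid A_k\chi\in\mathbb R_+A_k\chi_0\},\qquad U:=\{\chi\in N\mid\|\chi\|<R\chi(y_0)\}.$$
The closed convex cone $N$ is cofinal. Indeed, given $\chi\in S^+$, regularity provides $t>0$ and $\chi'\in S^+$ with $A_k\chi_0-tA_k\chi=A_k\chi'$. Then $\chi+t^{-1}\chi'$ belongs to $N$ and dominates $\chi$.

The set $U$ is relatively open in $N$ and contains $\chi_0$. For $\chi\in U$, the first $k$ coordinates of $\lambda(\chi)$ are those of $\lambda^0$, and $\langle\lambda(\chi),v\rangle\le R\|Tv\|$ for every $v\in\bigcup V_i$. By (11) and (5), Lemma 5(b) applies to $D=\lambda(U)$. Let $Z$ be the countable set it provides. By (9), for each $\chi\in U$ there is $z\in Z$ with
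$$\min_{T(K)}\chi=-\chi(y_0)\langle\lambda(\chi),z\rangle=\chi(Tz).$$
Lemma 3 gives $SE(T(K),S)\ne\emptyset$. ■

To apply the theorem, we need configurations that fit well in $l_r^+$ only for $r$ near a given $p$. The lower bound for $r>p$ rests on Rosenthal's inequality [Rosenthal 1].

**Lemma 8:** For $1<p<\infty$ and $m\in\mathbb N$, let
$$V(p,m):=\{(\#A)^{-1/p}\,1_A\mid\emptyset\ne A\subset\{1,\dots,m^2\}\}.$$
Then, for $1\le r<\infty$,
$$2^{-r-1}\,m^{\min\{|1/p-1/r|,\ 1-1/p\}}\le\rho(V(p,m),l_r^+)\le m^{2|1/p-1/r|}.$$

*Proof:* The natural inclusion gives the upper bound. For the lower bound, let $J$ be a positive linear map into $l_r$ with $1\le\|Jv\|\le M$ on $V(p,m)$. Write $\mathbf 1:=(1,\dots,1)\in\mathbb R^{m^2}$.

If $r\le p$, positivity gives $m^{2/r}\le\|J\mathbf 1\|\le Mm^{2/p}$, which suffices.

Let $r>p$. For a sum $X$ of finitely many independent bounded non-negative random variables $X_j$,
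$$\mathbb EX^r=\sum\mathbb E(X_jX^{r-1})\le2^{r-1}\Bigl(\sum\mathbb EX_j^r+\mathbb EX\,(\mathbb EX^r)^{1-1/r}\Bigr).$$
Considering the larger of the two terms gives Rosenthal's inequality in the form
$$\mathbb EX^r\le2^{r^2}\Bigl(\sum\mathbb EX_j^r+(\mathbb EX)^r\Bigr).$$
Let the random set $A$ contain each of $1,\dots,m^2$ independently with probability $1/m$. Apply the inequality to each coordinate of $J1_A$ and sum. With Jensen's inequality, this yields
$$m^{r/p}\le\mathbb E(\#A)^{r/p}\le\mathbb E\|J1_A\|^r\le2^{r^2}M^r\bigl(m+m^{r(2/p-1)}\bigr).$$
Hence $m^{1/p}\le2^rM(m^{1/r}+m^{2/p-1})$, and the bound follows. ■

We come to the main result. Recall that a subset of a Polish space is *analytic* if it is the projection of a Borel subset of its product with another Polish space. It is then the projection of a $G_\delta$ subset of its product with $\Delta$ ([Kechris 1], 14.3). Every Borel set is analytic.

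**Theorem 9:** For a set $E\subset[1,\infty)$, the following are equivalent.

(a) $E$ is analytic and $1\notin E$.

(b) $E=E(K)$ for a compact convex set $K$ contained in a norm-compact order interval of $l_2$.

(c) $E=E(K)$ for a metrizable compact convex set $K$.

*Proof:* Assume (a). Write $E$ as the projection of $G=\bigcap U_n$, where the $U_n$ are decreasing open subsets of $\Delta\times(1,\infty)$. By adjoining $\Delta\times(n,\infty)$, we may take each $U_n$ non-empty.

Exhausting $U_n$ by compact sets, we can cover it by countably many rectangles $I\times H$ with the following properties. The set $I$ is open and closed in $\Delta$. The set $H$ is a compact interval contained in an open interval $H'$ with $I\times H'\subset U_n$. Each point lies in only finitely many of the rectangles $I\times H'$.

List the triples obtained for all $n$, keeping repetitions, as $(I^l,H_l,H_l')$, $l\ge1$. A point of $G$ lies in $I^l\times H_l$ for infinitely many $l$. A point outside $G$ lies in $I^l\times H_l'$ for only finitely many $l$.

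By the lower bound in Lemma 8, there is $m_l$ such that
$$\rho(V(p,m_l),l_r^+)\ge l\quad\text{for all }p\in H_l,\ r\in[1,l]\setminus H_l'.$$
By the upper bound, there is a finite set $P_l\subset H_l$ such that each $r\in H_l$ has some $p\in P_l$ with $\rho(V(p,m_l),l_r^+)\le2$. Let $K$ be the set of Example 6 for the triples
$$(V(p,m_l),\ l,\ I^l),\qquad l\ge1,\ p\in P_l .$$

If $r\in E$, choose $\beta$ with $(\beta,r)\in G$. For infinitely many $l$, one of the ratios in (7) is at most $2/l$. Since $r>1$, the cone $l_r^+$ has no bounded base. So $r\in E(K)$ by Theorem 7.

If $r\notin E$ and $\beta\in\Delta$, then $r\in[1,l]\setminus H_l'$ for all but finitely many $l$ with $\beta\in I^l$. Thus all but finitely many ratios in (7) are at least $1$, and the others are positive. So $r\notin E(K)$. This proves (b), and (b) clearly implies (c).

Assume (c). We know that $1\notin E(K)$. The continuous affine real functions on $K$ form a separable Banach space $A(K)$. A pair $(r,(a_j))\in[1,\infty)\times A(K)^{\mathbb N}$ defines a continuous map $T=(a_j):K\to l_r$ if and only if
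$$\lim_{n\to\infty}\ \sup_{m>n}\ \max_K\sum_{n<j\le m}|a_j|^r=0 .$$
This is a Borel condition. For such a pair, (1) shows that $T(K)$ has no super efficient point if and only if
$$\min_{x\in K}\max_{x'\in K}\bigl(\|(Tx'-Tx)^-\|_r-M\|(Tx'-Tx)^+\|_r\bigr)>0\quad\text{for all }M\in\mathbb N .$$
The left side is the limit of the corresponding expressions for the first $n$ coordinates, and these are continuous in $(r,(a_j))$. Hence $E(K)$ is the projection of a Borel set. ■

Our last theorem identifies the relation between two cones that allows existence to pass from one to the other.

**Theorem 10:** Let $Y_0$ be a Banach space with a normalized 1-unconditional basis $(u_n)$ and coordinatewise positive cone $S_0$. Let $S\ne\{0\}$ be a closed normal convex cone in a Banach space $Y$. The following are equivalent.

(a) Every $S$-solvable compact convex subset of $l_2$ is $S_0$-solvable.

(b) There are a constant $\gamma$ and linear maps $J_n:\operatorname{span}\{u_1,\dots,u_n\}\to Y$ such that, for all $n$ and all $x\ge0$ in this span,
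$$J_nx\in S\quad\text{and}\quad\|x\|\le\|J_nx\|\le\gamma\|x\|.$$

*Proof:* Suppose that (b) fails. Then $S_0$ has no bounded base. Otherwise the maps $J_nx=\phi(x)s$ would satisfy (b), where $\phi(x)\ge\|x\|$ on $S_0$ and $s\in S$ is a unit vector.

Identify $\mathbb R^n$ with $\operatorname{span}\{u_1,\dots,u_n\}$, and consider configurations $V$ consisting of vectors of norm one in $Y_0$. They have $\rho(V,S_0)=1$. We claim that their distortions in $S$ are unbounded. Suppose they were all less than $M$. Given $n$, take for $V$ a finite $(2nM)^{-1}$-net of the positive unit sphere of this span, containing $u_1,\dots,u_n$. There is a positive $J$ with $1\le\|Jv\|\le M$ on $V$. Then $\|J\|\le nM$, so $\frac12\le\|Jx\|\le M+\frac12$ on the positive unit sphere. The maps $2J$ would satisfy (b).

We can therefore choose such configurations $V_i$ with $\rho(V_i,S)\ge i$. Take $c_i=i$ and $I_i=\Delta$. By Theorem 7, the set of Example 6 is $S$-solvable and is not $S_0$-solvable. So (a) fails.

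Now assume (b), and let $C=T(K)\subset Y_0$ be a continuous affine image of a compact convex set with $SE(C,S_0)=\emptyset$. Let $P_n$ be the basis projections. For fixed $m$, the sets
$$\{x\in C\mid\|P_n(c-x)^-\|>4^m\|(c-x)^+\|\text{ for some }c\in C\}$$
are relatively open, increase with $n$, and cover $C$ by (1). So one of them, with $n=n_m$, equals $C$.

The operator $J:=\sum_{m\ge1}2^{-m}J_{n_m}P_{n_m}$ is positive and has norm at most $2\gamma$. For each $x\in C$ and each $m$, normality gives a vector $d\in C-x$ with
$$\kappa\|Jd^-\|\ge2^{-m}\|P_{n_m}d^-\|>2^m\|d^+\|. \tag{12}$$
Suppose that $Jx\in SE(J(C),S)$. Since $Jd\le_SJd^+$, Definition 1 gives $M$ with $\|Jd\|\le M\|Jd^+\|$ for all $d\in C-x$. Then $\|Jd^-\|\le2\gamma(M+1)\|d^+\|$, which contradicts (12) for large $m$. Hence $JT(K)$ has no super efficient point, and (a) holds. ■
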